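# Optimal Feature Selection from a Single Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider selecting among all $2^p$ submodels of a parametric model whose full-model estimate has covariance matrix $V$. In the Gaussian case we determine, for every $V$ and up to universal constants, the smallest signal at which exact selection is possible. The answer is explicit: it is Sudakov's entropy functional of the $p$ estimation errors, plus a confidence term. A new algorithm attains it from one fit of the full model, using $O(p^2\log\log p)$ further operations and no condition on the design.

The formula also gives the exact cost of two standard strategies. The best drop-one threshold rule loses a factor of order $\log\log p$ in the worst case. Exhaustive search with the best information criterion loses a factor of order $\sqrt{p\log p}$. The guarantee for the new algorithm extends to asymptotically linear estimators with non-Gaussian errors and an estimated covariance.

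## 1. Introduction

Wrapper methods for feature selection compare models trained on different sets of features. With $p$ features there are $2^p$ candidates, and for dependent data even one fit can be expensive. Majumdar and Chatterjee (2022) proposed to fit only the full model and to extract everything else from the sampling distribution of its estimate. Their *e-values* use data depth to score the full model and the $p$ models that drop one feature.

Their analysis keeps the dimension and the signal fixed as the sample size grows. It leaves open the question on which the proposal rests. When features are many and arbitrarily correlated, can a fast computation on one fitted model select as well as any procedure whatsoever?

We show that it can, and we identify the limit. Let $\hat\theta\sim N(\theta,V)$, let $\sigma$ be the largest standard error, and measure the distance between features $i$ and $j$ by the standard deviation of $\hat\theta_i-\hat\theta_j$. List the features so that each is as far as possible from those before it, and let $r_m$ be this distance for the $m$th feature. The smallest size of the nonzero coefficients at which the support can be recovered with probability $1-\delta$ is, up to universal constants,

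$$
u(V,\delta)=\max_{2\le m\le p} r_m\sqrt{\log m}\;+\;\sigma\sqrt{\log(1/\delta)}. \tag{1}
$$

One might expect the answer to be the expected maximal error, which governs thresholding and estimation in the supremum norm. The first term of (1) is only Sudakov's lower bound for that maximum, and it can be smaller by an unbounded factor. For exact selection, the lower bound is the correct quantity.

| Selector | Computation after the full fit | Worst ratio of required to optimal signal |
|---|---|---|
| Best information criterion | $2^p$ model scores | $\asymp\sqrt{p\log p}$ |
| Best drop-one threshold rule | $p$ comparisons | $\asymp\log\log p$ |
| Thinning (Algorithm 1) | $O(p^2\log\log p)$ operations | $\asymp 1$ |

**How thinning selects features.** Suppose $\hat\theta_i-\hat\theta_j$ has small variance and is observed to be small. Then $\theta_i$ and $\theta_j$ are close. Since nonzero coefficients are bounded away from zero, the two are both null or have the same sign. Feature $j$ can therefore be set aside, and later given the label of $i$. We repeat this at increasingly coarse scales. Labels are discrete, so errors do not accumulate along a chain of comparisons. This replaces the sum over scales in a chaining bound by the maximum in (1).

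The difficulty is selection bias: the features left after a round may be those with the most extreme errors. We make survival a Lipschitz function of the data and ensure that few features survive, whatever the data. These two properties confine the survivors, with high probability, to a small *nonrandom* set.

## 2. Related work

Drop-one selection goes back at least to Nishii, Bai and Krishnaiah (1988). For independent Gaussian coordinates, Butucea et al. (2018) obtain sharp minimax results for support recovery. Under dependence, their optimality results concern separable selectors or the least favorable covariance. Gao and Stoev (2020) find the sharp boundary for thresholding under a broad class of weakly dependent errors. Kotekal and Gao (2023) show that equicorrelation changes the minimax rate of sparse estimation.

In sparse regression, Wainwright (2009) and Gao and Aragam (2025) establish optimality of best subset selection over classes of designs defined by an eigenvalue bound. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) give design-specific conditions for that selector, the latter through entropy integrals. Gao, Tai and Aragam (2023) show that it can be improved by exploiting the gap between zero and the nonzero coefficients. Their procedure remains a combinatorial search.

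Our lower and upper bounds match at each individual covariance, and the upper bound is attained in polynomial time. To our knowledge no earlier result does both. As in Majumdar and Chatterjee (2022), all $2^p$ models are candidates. There is thus no conflict with hardness results that constrain the model size (Natarajan, 1995; Gao and Aragam, 2025).

Several ideas are borrowed. The ordering in (1) is the traversal of Gonzalez (1985), and the passage from global to local packings follows Yang and Barron (1999). Discarding borderline cases to obtain stability, and using stability to control selection bias, are ideas from Dwork and Lei (2009) and Dwork et al. (2015). Sets of frequently selected features appear in Meinshausen and Bühlmann (2010). Our tree example is a generalized random energy model (Derrida, 1985). The non-Gaussian extension uses the smoothing method of Chernozhukov, Chetverikov and Kato (2013); see Peccati and Turchi (2023) for a min-max version.

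## 3. Preliminaries

Throughout, $p\ge2$, $[p]=\{1,\dots,p\}$ and $0<\delta\le1/10$. Put $\ell=\log(1/\delta)$ and $L=\log(ep)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal.

**Models and estimators.** Except in Theorem 5.5, the full-model estimate is

$$
\hat\theta=\theta+Z,\qquad Z=V^{1/2}g,\qquad g\sim N(0,I_p), \tag{2}
$$

with $V$ known and positive definite. This covers Gaussian linear models and linear mixed models with a full-rank design and known error covariance. There the generalized least squares estimate is sufficient. Lower bounds for randomized selectors in (2) therefore apply to every procedure based on the raw data, however many models it refits.

Let $\Theta(a)$ be the set of $\theta\in\mathbb R^p$ whose nonzero entries have absolute value at least $a$.

**Definition 3.1.** A selector $\hat S$ *succeeds at level $a$* if $P_\theta(\hat S=\operatorname{supp}\theta)\ge1-\delta$ for every $\theta\in\Theta(a)$. The infimum of the levels at which some selector succeeds is $a^*(V,\delta)$.

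**Geometry of the errors.** Define

$$
d(i,j)=(V_{ii}+V_{jj}-2V_{ij})^{1/2},\qquad \sigma=\max_j V_{jj}^{1/2},\qquad w(V)=E\max_j Z_j.
$$

Set $j_1=1$. For $m\ge2$, let $j_m$ be a remaining feature farthest from $\{j_1,\dots,j_{m-1}\}$, and let $r_m$ be its distance from that set. The $r_m$ are nonincreasing, and:

- **(P1)** the features $j_1,\dots,j_m$ have pairwise distances at least $r_m$;
- **(P2)** for $m<p$, every feature is within $r_{m+1}$ of one of $j_1,\dots,j_m$.

Write $s=s(V)=\max_{m\ge2}r_m\sqrt{\log m}$, so that $u=u(V,\delta)=s+\sigma\sqrt\ell$.

**Threshold rules.** A *threshold rule* selects $\{j:|\hat\theta_j|>\lambda t_j\}$. The cutoffs $t_j\in[-\infty,\infty]$ are nonrandom, while $\lambda>0$ may depend on the data in any way. Let $a^{\rm thr}$ be the analogue of $a^*$ for this class.

The e-value rule belongs to this class when it uses Mahalanobis depth and the resampling distribution $N(\hat\theta,\lambda^2V)$. Indeed, the e-value of the model that drops $j$ is then

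$$
E'\Big[1+\big\|V^{-1/2}\big(Z'^{(j)}-\lambda^{-1}\hat\theta_j\mathbf e_j\big)\big\|^2\Big]^{-1}.
$$

Here $\mathbf e_j$ is a coordinate vector, and $E'$ averages over $Z'^{(j)}$, an independent copy of $Z$ with entry $j$ set to zero. By Anderson's inequality this continuous function is nonincreasing in $|\hat\theta_j|/\lambda$. The full-model e-value, with which it is compared, is a constant.

**Information criteria.** For $T\subseteq[p]$ let $W_T=\hat\theta_T^\top V_{TT}^{-1}\hat\theta_T$, with $W_\emptyset=0$. This is the increase in deviance when $T$ is dropped and the model is refitted. An *information criterion* selects a minimizer of $W_{S^c}+\operatorname{pen}(S)$ over all $S\subseteq[p]$. The penalty is any nonrandom real function, and may depend on $V$ and $a$. Let $a^{\rm IC}$ be the analogue of $a^*$ for this class.

## 4. The thinning framework

### 4.1 Survival scores

Given a tuning parameter $\tau>0$, put

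$$
t=300\tau,\qquad \rho_k=4^k\sqrt\ell,\qquad \varepsilon_k=4\tau/\rho_k.
$$

Let $K$ be the least integer $k\ge1$ with $\rho_k^2\ge\log p$. Then $16^{K-1}\le L$.

For $y\in\mathbb R^p$, start from $q_K(j)=1$ for every $j$. For $k=K-1,\dots,0$, define

$$
\begin{aligned}
f_k(j)&=\min\left\{q_{k+1}(j),\;\;2-\frac{|y_j|}{4^kt},\;\;\min_{i<j}\max\left(1-q_{k+1}(i),\,\frac{|y_i-y_j|}{t},\,\frac{d(i,j)}{\varepsilon_k}\right)\right\},\\
q_k(j)&=\max\{4f_k(j)-3,\,0\}.
\end{aligned} \tag{3}
$$

The order $i<j$ refers to the original labeling, and an empty minimum is $+\infty$. By induction $0\le q_k(j)\le1$. Also $q_k(j)>0$ implies $q_{k+1}(j)>0$.

A feature loses score when its estimate is large, or when an earlier surviving neighbor has a similar estimate.

### 4.2 Fast algorithm for optimal selection

> **Algorithm 1: Feature selection by thinning**
>
> *Input:* $y=\hat\theta$, the distances $d$, and $\tau,\delta$.
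>
> 1. Compute the scores (3).
> 2. For $j=1,\dots,p$ in turn, assign a label in $\{-1,0,1\}$.
>    - If $q_0(j)=1$, assign $0$.
>    - Otherwise let $k$ be the largest index with $q_k(j)<1$. If $|y_j|>4^kt$, assign $\operatorname{sign}(y_j)$.
>    - If not, copy the label of the first $i<j$ with $q_{k+1}(i)>0$, $|y_i-y_j|<t$ and $d(i,j)<\varepsilon_k$.
> 3. Select the features with nonzero labels.

In the last case $q_{k+1}(j)=1$ and $f_k(j)<1$, so (3) shows that such an $i$ exists. The algorithm uses $O(p^2K)$ arithmetic operations. Computing $u$ takes $O(p^2)$.

## 5. Theoretical results

The main result identifies the selection threshold and shows that Algorithm 1 attains it.

**Theorem 5.1.** *For every positive definite $V$ and every $\delta\le1/10$,*

$$
\tfrac1{11}\,u(V,\delta)\;\le\;a^*(V,\delta)\;\le\;600\,u(V,\delta).
$$

*With $\tau=u(V,\delta)$, Algorithm 1 returns $\operatorname{sign}(\theta)$ with probability at least $1-\delta$ for every $\theta\in\Theta(600u)$.*

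The algorithm needs neither the signal size nor the number of active features. We have not optimized the constants. As an example, $V=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ with $0\le\gamma<1$ gives $a^*\asymp\sqrt{(1-\gamma)\log p}+\sqrt\ell$. Feature-specific signal bounds $a_j$ are covered by applying the theorem to $(\hat\theta_j/a_j)_j$.

**Corollary 5.2.** *Consider any sequence $(V_n,a_n)$, in any dimensions, with largest standard errors $\sigma_n$. Uniformly consistent selection over $\Theta(a_n)$ requires $a_n/\sigma_n\to\infty$ and, eventually, $a_n\ge s(V_n)/11$. If $a_n/\sigma_n\to\infty$ and $a_n\ge1200\,s(V_n)$, Algorithm 1 achieves it.*

Threshold rules are governed by a different functional.

**Theorem 5.3.** *For every positive definite $V$ and every $\delta\le1/10$,*

$$
\tfrac14\big(w(V)+\sigma\sqrt\ell\big)\le a^{\rm thr}(V,\delta)\le4\big(w(V)+\sigma\sqrt\ell\big).
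$$

We can now compare both standard strategies with the optimum.

**Theorem 5.4.** *Let $\delta=1/10$ and $p\ge16$. With suprema over positive definite $p\times p$ matrices,*

$$
\sup_V\frac{a^{\rm thr}(V,\delta)}{a^*(V,\delta)}\asymp\log\log p,
\qquad
\sup_V\frac{a^{\rm IC}(V,\delta)}{a^*(V,\delta)}\asymp\sqrt{p\log p}.
$$

The second order is attained by a design whose features have pairwise correlations of about $-1/p$. Even such nearly uncorrelated features can make exhaustive search much worse than dropping one feature at a time.

The last result removes Gaussianity and knowledge of $V$.

**Theorem 5.5.** *Suppose $\hat\theta=\theta+\sum_{i=1}^n\xi_i+\Delta$, where the $\xi_i$ are independent and centered, and $V=\sum_i\operatorname{Cov}(\xi_i)$ is nonzero but possibly singular. Let $\hat V$ be a positive semidefinite estimate, which may use the same data. Assume that, with probability at least $1-\delta'$,*

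$$
\|\Delta\|_\infty\le \frac{u}{\sqrt L},\qquad \max_{i,j}|\hat V_{ij}-V_{ij}|\le\frac{\sigma^2}{400L^2}. \tag{4}
$$

*Run Algorithm 1 with the distances given by $\hat V$, taking $\tau$ to be the least integer power of two that is at least $3u(\hat V,\delta)$. For $\theta\in\Theta(Cu)$, it returns $\operatorname{sign}(\theta)$ with probability at least*

$$
1-\delta-\delta'-\frac{CL^6}{u^3}\sum_{i=1}^nE\|\xi_i\|_\infty^3.
$$

The $\xi_i$ may be the influence terms of observations, or of clusters of dependent observations. If $E\|\xi_i\|_\infty^3\le(B/n)^3$ and $\sigma^2\ge1/n$, the last term is at most $CB^3L^6/\sqrt n$. The theorem allows $p>n$, for instance with a debiased estimator satisfying (4).

## 6. Conclusion

One fit of the full model and a nearly quadratic computation suffice for rate-optimal feature selection, at every covariance. The optimal rate is Sudakov's functional. Reaching it in general requires more than thresholding the estimates one at a time.

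The optimality statement concerns all $2^p$ models, and its lower bound uses dense coefficient vectors. Under a known cap on model size our upper bounds remain valid, but they need not be sharp. Finding an explicit threshold under such a cap, or for groups of features, is a natural next problem. We report no experiments, and practical use would require smaller constants.

## References

- Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
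- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
- Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.
- Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26.
- Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.
- Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.
- Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Majumdar, S. and Chatterjee, S. (2022). Feature selection using e-values. *ICML*. arXiv:2206.05391.
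- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.
- Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.
- Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.* 18.
- Peccati, G. and Turchi, N. (2023). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Process. Appl.* 158.
- Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.
- Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

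# Appendix

## A. Stability of thinning

### A.1 Setting

We use Gaussian concentration in two standard forms (see Ledoux and Talagrand, 1991, Chapter 1). Let $h$ be $\Lambda$-Lipschitz, let $x>0$, and let $\Phi$ be the standard normal distribution function. Then $P(h(g)>Eh(g)+x)\le e^{-x^2/2\Lambda^2}$. Moreover,

$$
P(h(g)\le b)\ge\tfrac12\quad\Longrightarrow\quad P(h(g)>b+x)\le\Phi(-x/\Lambda)\le e^{-x^2/2\Lambda^2}. \tag{5}
$$

In this appendix $V\ne0$ may be singular. Fix $\theta\in\mathbb R^p$ and a nonrandom $\tau\ge u$. Write $f_k(j;y)$ for the quantity in (3), computed with the true distances $d$. Define the nonrandom sets

$$
R_K=[p],\qquad R_k=\Big\{j:P\big(f_k(j;\theta+Z)>\tfrac12\big)\ge\tfrac12\Big\}\quad(1\le k<K).
$$

For $z\in\mathbb R^p$, let $F(z)$ be the maximum of the following terms:

- **(a)** $4f_k(j;\theta+z)-2$, for $1\le k<K$ and $j\in R_{k+1}\setminus R_k$;
- **(b)** $|z_j|/(4^kt)$, for $0\le k<K$ and $j\in R_{k+1}$;
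- **(c)** $|z_i-z_j|/t$, for $0\le k<K$ and $i,j\in R_{k+1}$ with $d(i,j)\le2\varepsilon_k$.

These objects depend on $\theta$ and are used only in the analysis.

### A.2 Results

**Lemma A.1.** *For $1\le k\le K$, we have $|R_k|\le e^{2\rho_k^2}$.*

*Proof.* For $k=K$ this follows from the definition of $K$. Let $1\le k<K$ and $m=\lfloor e^{\rho_k^2}\rfloor<p$. Then $r_{m+1}\le s/\rho_k\le\varepsilon_k/4$. By (P2), the features split into at most $m$ cells of diameter at most $\varepsilon_k/2$.

Fix any $y$ and let $Q=\{j:f_k(j;y)>1/2\}$. Every $j\in Q$ has $|y_j|<\frac32 4^kt$. Suppose $i<j$ belong to $Q$ and to the same cell. Then $1-q_{k+1}(i)<1/2$ and $d(i,j)/\varepsilon_k\le1/2$. Hence $f_k(j;y)>1/2$ forces $|y_i-y_j|>t/2$.

Each cell thus contains at most $6\cdot4^k$ elements of $Q$, for every $y$. Taking expectations at $y=\theta+Z$ gives

$$
\tfrac12|R_k|\le E|Q|\le6\cdot4^ke^{\rho_k^2}.
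$$

Finally $12\cdot4^k\le e^{\rho_k^2}$, because $\rho_k^2\ge2\cdot16^k$. ∎

**Lemma A.2.** $P(F(Z)>1/2)\le\delta/5$.

*Proof.* Put $\Lambda_k=\varepsilon_k/t=1/(75\rho_k)$. We claim that $f_k(j;\theta+V^{1/2}g)$ is $\Lambda_k$-Lipschitz in $g$, and argue by downward induction on $k$.

Indices $i$ with $d(i,j)\ge\varepsilon_k$ can be omitted from (3), since their terms are at least $1\ge q_{k+1}(j)$. For the others, $|y_i-y_j|/t$ has Lipschitz constant at most $d(i,j)/t\le\Lambda_k$. The term $|y_j|/(4^kt)$ has constant at most $\sigma/(4^kt)\le1/(300\rho_k)$. Each $q_{k+1}(i)$ is constant if $k=K-1$, and otherwise has Lipschitz constant at most $4\Lambda_{k+1}=\Lambda_k$. Maxima and minima preserve a common Lipschitz bound, which proves the claim.

If $j\notin R_k$, then $f_k(j;\theta+Z)\le1/2$ with probability at least $1/2$. A term of type (a) exceeds $1/2$ exactly when $f_k(j;\theta+Z)>5/8$. By (5), this has probability at most

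$$
\exp\{-1/(128\Lambda_k^2)\}\le e^{-43\rho_k^2}.
$$

A term of type (b) or (c) is the absolute value of a centered Gaussian variable with standard deviation at most $2\Lambda_k$. It exceeds $1/2$ with probability at most $2e^{-175\rho_k^2}$.

Lemma A.1 gives $|R_{k+1}|\le e^{32\rho_k^2}$. A union bound yields

$$
P(F(Z)>\tfrac12)\le\sum_{k\ge0}\Big(e^{-11\rho_k^2}+4e^{-111\rho_k^2}\Big)\le2\sum_{k\ge0}\delta^{11\cdot16^k}\le\frac\delta5.\qquad∎
$$

The next lemma is deterministic. It allows inexact distances, as Theorem 5.5 requires.

**Lemma A.3.** *Suppose $\theta\in\Theta(2t)$ and $F(z)\le7/8$. Let $\hat d$ satisfy $\eta:=\max_{i,j}|\hat d(i,j)-d(i,j)|\le\sigma/(2L)$. Then Algorithm 1, run on $y=\theta+z$ and $\hat d$, returns $\operatorname{sign}(\theta)$.*

*Proof.* Mark scores computed from $\hat d$ with hats. Downward induction in (3) gives

$$
|\hat f_k(j)-f_k(j)|\le4^{K-1-k}\eta/\varepsilon_{K-1}.
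$$

Since $\tau\ge\sigma\sqrt\ell$ and $16^{K-1}\le L$,

$$
\frac{4^{K-1}\eta}{\varepsilon_{K-1}}=\frac{16^{K-1}\sqrt\ell\,\eta}{4\tau}\le\frac18.
$$

Thus $4|\hat f_k(j)-f_k(j)|\le1/8$ for $k\ge1$, and $\eta\le\varepsilon_k$ for all $k<K$.

We first show that

$$
\hat q_k(j)>0\quad\Longrightarrow\quad j\in R_k\qquad(1\le k\le K). \tag{6}
$$

This is trivial for $k=K$. Suppose it holds at $k+1$ and that $\hat q_k(j)>0$. Then $\hat q_{k+1}(j)>0$, so $j\in R_{k+1}$. Also $4\hat f_k(j)-2>1$, so $4f_k(j)-2>7/8\ge F(z)$. By (a), $j$ must belong to $R_k$. This proves (6).

We now check the labels by induction on $j$, following the three cases of the algorithm.

*Zero label.* If $\hat q_0(j)=1$, then $|y_j|\le t$ and $\hat q_1(j)=1$. By (6) and (b), $|z_j|<t$. Hence $|\theta_j|<2t$, which forces $\theta_j=0$.

*Sign label.* Here $\hat q_{k+1}(j)=1$, so (6) and (b) give $|z_j|<4^kt<|y_j|$. Hence $\operatorname{sign}(\theta_j)=\operatorname{sign}(y_j)$.

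*Copied label.* By (6), both $i$ and $j$ belong to $R_{k+1}$, and $d(i,j)\le\varepsilon_k+\eta\le2\varepsilon_k$. By (c),

$$
|\theta_i-\theta_j|\le|y_i-y_j|+|z_i-z_j|<2t.
$$

Two entries of a vector in $\Theta(2t)$ that differ by less than $2t$ have the same sign. The label of $i$ is correct by induction, so that of $j$ is too. ∎

## B. Theoretical proofs

### B.1 Proofs of main results

**Proof of Theorem 5.1.** The proof has three parts: the upper bound, the confidence term of the lower bound, and its entropy term.

*Part 1.* Apply Lemmas A.2 and A.3 with $\tau=u$ and $\hat d=d$. Here $2t=600u$.

*Part 2.* Suppose some selector succeeds at level $a$. Choose $j$ with $V_{jj}=\sigma^2$. Let $\theta_j=0$ and $\theta_i=2a$ for $i\ne j$, and put $\theta'=\theta+aV\mathbf e_j/\sigma^2$. Since $|V_{ij}|\le\sigma^2$, both vectors belong to $\Theta(a)$. Their supports differ, and their Mahalanobis distance is $a/\sigma$.

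The Neyman–Pearson lemma gives $\delta\ge\Phi(-a/2\sigma)$. For $x\ge3/4$,

$$
\Phi(-x)\ge\frac{x}{1+x^2}\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\ge e^{-4x^2}.
$$

At $x=\sqrt\ell/2$ this reads $\Phi(-\sqrt\ell/2)\ge\delta$. Therefore

$$
a\ge\sigma\sqrt\ell\ge\sigma. \tag{7}
$$

*Part 3.* It remains to prove $a\ge s/10$, since then $u\le11a$. By (7) we may assume $s>10\sigma$. Choose $m$ with $s=r_m\sqrt{\log m}$, and write $r=r_m$. Then $\sigma^2/r^2<(\log m)/100$. Since $r\le2\sigma$, we also have $\log m>25$.

Let $m'=\lfloor m^{1/4}\rfloor$. The definition of $s$ gives $r_{m'+1}\le s/\sqrt{\log(m'+1)}\le2r$. By (P2), some feature $o$ has at least $m^{3/4}$ of $j_1,\dots,j_m$ within distance $2r$.

Group these features by their variances $V_{jj}$, using intervals of length $r^2/2$. The number of groups is at most

$$
1+2\sigma^2/r^2\le1+(\log m)/50\le m^{1/4}.
$$

The largest group $T$ therefore has $|T|\ge\sqrt m$. Using (P1), for distinct $i,j\in T$,

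$$
d(i,j)\ge r,\qquad d(i,o)\le2r,\qquad |V_{ii}-V_{jj}|\le r^2/2.
$$

Put $\gamma=4a/r^2$. Define $\mu_j=\gamma V_{jj}$ for $j\in T$, and $\mu_j=a+\gamma\sigma^2$ otherwise. For $i\in T$ let

$$
\theta^{(i)}=\mu-\gamma V\mathbf e_i.
$$

Then $\theta^{(i)}_i=0$, and $\theta_j^{(i)}\ge a$ for $j\notin T$. For $j\in T\setminus\{i\}$,

$$
\theta^{(i)}_j=\frac\gamma2\big(d(i,j)^2+V_{jj}-V_{ii}\big)\ge\frac{\gamma r^2}4=a.
$$

So the $\theta^{(i)}$ belong to $\Theta(a)$ and have distinct supports.

The Kullback–Leibler divergence of $N(\theta^{(i)},V)$ from $N(\mu-\gamma V\mathbf e_o,V)$ is $\gamma^2d(i,o)^2/2\le32a^2/r^2$. This bounds the mutual information between $\hat\theta$ and a uniformly chosen $i\in T$. Fano's inequality gives

$$
0.45\log m\le(1-\delta)\log|T|\le32a^2/r^2+\log2.
$$

As $\log m>25$, it follows that $32a^2\ge0.42\,s^2$. Hence $a\ge s/10$. ∎

**Proof of Corollary 5.2.** For necessity, apply the lower bound of Theorem 5.1 with each fixed $\delta$. For sufficiency, take $\ell_n=(a_n/1200\sigma_n)^2\to\infty$. Then $600\,u(V_n,e^{-\ell_n})\le a_n$. ∎

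**Proof of Theorem 5.3.** Let $b=w+2\sigma\sqrt\ell$. Concentration and symmetry give $P(\|Z\|_\infty>b)\le2\delta^2\le\delta$. Thresholding at $b$ thus succeeds at every level above $2b$.

Conversely, suppose a threshold rule succeeds at level $a$. Choose $j$ with the largest cutoff $t_j$, and take $\theta=a\mathbf e_j$. When the selection is correct, every $i\ne j$ satisfies

$$
|Z_i|\le\lambda t_i\le\lambda t_j<|a+Z_j|.
$$

Thus $\max_iZ_i\le a+|Z_j|$ with probability at least $0.9$. Since $P(|Z_j|\le\sigma)\ge0.68$, we get $P(\max_iZ_i\le a+\sigma)\ge1/2$. Integrating (5) gives $w\le a+2\sigma$. Together with (7), this yields $w+\sigma\sqrt\ell\le4a$. ∎

**Proof of Theorem 5.4.** There are four bounds to prove. Both ratios are at least one, so in the lower bounds we may take $p$ large.

*Part 1: threshold rules, upper bound.* Let $n_k=\min(p,2^{2^k})$ and $M_k=\max_{m\le n_k}Z_{j_m}$. If $n_k<p$, then by (P2) each of the first $n_{k+1}$ features is within $s/\sqrt{\log n_k}$ of one of the first $n_k$. The bound for a maximum of $n_{k+1}\le n_k^2$ Gaussian increments gives

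$$
EM_{k+1}\le EM_k+\frac{s}{\sqrt{\log n_k}}\sqrt{2\log n_{k+1}}\le EM_k+2s.
$$

As $EM_0\le\sigma$, we obtain $w\le\sigma+2s\lceil\log_2\log_2p\rceil$. Now apply Theorems 5.1 and 5.3.

*Part 2: threshold rules, lower bound.* Index features by sequences $x=(x_1,\dots,x_H)$ with $x_k\in[2^{4^k}]$. Attach an independent standard normal variable to each prefix, and set

$$
Z_x=\sum_{k=1}^H2^{-k}g_{x_1\dots x_k}.
$$

The covariance is positive definite and $\sigma\le1$. The number of prefixes of length $k$ is at most $e^{4^k}$.

Features sharing a prefix of length $k\ge0$ are at distance less than $2^{-k}$. Distinct features are at distance more than $2^{-H}$. So each $r_m$ lies in $(2^{-k},2^{1-k}]$ for some $k\in[H]$. By (P1), the first $m$ features then have distinct prefixes of length $k$, whence $\log m\le4^k$. Thus $s\le2$ and $a^*\lesssim1$.

On the other hand, choose $x_1,x_2,\dots$ successively, each to maximize the next summand. This gives

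$$
w\ge c\sum_{k=1}^H2^{-k}\sqrt{4^k}=cH,
$$

so $a^{\rm thr}\gtrsim H$.

Given $p$, take the largest $H$ for which there are at most $p$ sequences. Then $H\gtrsim\log\log p$. Fill the remaining coordinates with independent errors of sufficiently small variance. This does not decrease $w$. It also keeps $a^*\lesssim1$: run Algorithm 1 on the tree with error probability $\delta/2$, and threshold the other coordinates.

*Part 3: information criteria, upper bound.* Take $\operatorname{pen}(S)=\kappa|S|$ with $\kappa=4\log(30p)$, and let $S_0=\operatorname{supp}\theta$.

If $S\supset S_0$ has $k$ extra features, then $W_{S_0^c}-W_{S^c}\sim\chi_k^2$. Since $Ee^{\chi_k^2/4}=2^{k/2}$, the probability that some strict superset scores at least as well as $S_0$ is at most

$$
\sum_{k\ge1}\big(\sqrt2\,p\,e^{-\kappa/4}\big)^k<0.05.
$$

With probability at least $0.95$ we have $\|g\|^2\le20p$. The criterion at $S_0$ is then at most $20p+\kappa p$. If $S$ omits some $j\in S_0$, its criterion is at least

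$$
W_{S^c}\ge\hat\theta_j^2/V_{jj}\ge\big(a/\sigma-\sqrt{20p}\big)_+^2.
$$

The rule therefore succeeds at $a=C\sigma\sqrt{p\log p}$, while $a^*\ge\sigma$ by (7).

*Part 4: information criteria, lower bound.* Take $V=\mathbf 1\mathbf 1^\top+I/p$. Then $\sigma\le\sqrt2$ and $s=\sqrt{2(\log p)/p}$, so $a^*\lesssim1$. Suppose some penalty succeeds at level $a$.

Let $T\ne\emptyset$, and take $\theta\in\Theta(a)$ with support $T^c$. Put $\Omega=V_{TT}^{-1}$. For $j\in T$, block inversion gives

$$
W_T-W_{T\setminus\{j\}}=\zeta_j^2,\qquad \zeta_j=(\Omega Z_T)_j/\sqrt{\Omega_{jj}}.
$$

The off-diagonal entries of $\Omega$ are negative, so the $\zeta_j$ are negatively correlated standard normal variables. By Slepian's inequality, $P(\max_j\zeta_j\le x)\le\Phi(x)^{|T|}$.

Correct selection requires $\max_j\zeta_j^2\le D_T$, where

$$
D_T=\max_{j\in T}\big\{\operatorname{pen}(T^c\cup\{j\})-\operatorname{pen}(T^c)\big\}.
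$$

Hence $D_T\ge0$ and $\Phi(\sqrt{D_T})^{|T|}\ge0.9$, which forces $D_T\ge c\log(|T|+1)$. Start from $T=[p]$ and repeatedly remove a maximizing $j$. Summing the increments gives

$$
\operatorname{pen}([p])-\operatorname{pen}(\emptyset)\ge c\,p\log p.
$$

Now take $\theta=a\mathbf 1$. With probability at least $0.9$ the full model scores at least as well as the empty one. Since $\mathbf 1^\top V^{-1}\mathbf 1\le1$, on that event

$$
c\,p\log p\le W_{[p]}\le2a^2+2\|g\|^2.
$$

Also $P(\|g\|^2\le2p)\ge1/2$. Thus $2a^2\ge c\,p\log p-4p$, and $a\gtrsim\sqrt{p\log p}$ for large $p$. ∎

**Proof of Theorem 5.5.** We use the following comparison, proved in Section B.2.

**Lemma B.1.** *For fixed $\theta$ and $\tau\ge u$, the function $F$ of Appendix A satisfies*

$$
P\Big(F\Big(\sum_i\xi_i\Big)>\frac34\Big)\le P\Big(F(Z)>\frac12\Big)+\frac{CL^6}{u^3}\sum_iE\|\xi_i\|_\infty^3.
$$

Work on the event (4), and mark quantities computed from $\hat V$ with hats. With $\eta=\sigma/(10L)$, we have $\max|\hat d-d|\le\eta$ and $|\hat\sigma-\sigma|\le\eta$.

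By (P2) for $\hat d$, the features are covered by $m-1$ balls of $\hat d$-radius $\hat r_m$. Two of $j_1,\dots,j_m$ lie in the same ball, so (P1) gives $r_m\le2\hat r_m+\eta$. Consequently

$$
u\le2\hat u+\eta(\sqrt L+\sqrt\ell)\le2\hat u+u/5.
$$

Exchanging $d$ and $\hat d$ gives $\hat u\le2u+u/5$. Thus $u/3\le\hat u\le3u$, and the chosen $\tau$ is one of the at most five powers of two in $[u,18u)$.

Apply Lemmas A.2 and B.1 to each of these nonrandom values. With the probability stated in the theorem, (4) holds and $F(\sum_i\xi_i)\le3/4$ for all of them.

The representation in Section B.2 shows that $F$ is $\sqrt L/(150u)$-Lipschitz in the supremum norm. The bound on $\Delta$ then gives $F(\hat\theta-\theta)\le7/8$. If $\theta\in\Theta(10800u)$, Lemma A.3 applies and completes the proof. ∎

### B.2 Proofs of auxiliary results

**Proof of Lemma B.1.** An affine map of the line commutes with maxima and minima, exchanging them if its slope is negative. Unrolling (3) therefore writes $F$ as nested maxima and minima of affine functions of $z$. The depth is at most $D=3K+1$, and each operation has at most $N=3Kp^2$ arguments.

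An affine term enters with coefficient $\ell_1$-norm at most $2/t$, and is afterwards scaled by at most $4^{K-1}$ in absolute value. All coefficient vectors thus have $\ell_1$-norm at most

$$
\Lambda=2\cdot4^{K-1}/t\le\sqrt L/(150u).
$$

Replace each maximum by $\beta^{-1}\log\sum_\nu e^{\beta x_\nu}$, and each minimum by the same expression with $-\beta$ in place of $\beta$. Call the result $F_\beta$. Each replacement errs by at most $\beta^{-1}\log N$ and is 1-Lipschitz in the supremum norm. With $\beta=12D\log N$, we get $|F_\beta-F|\le1/12$.

For smooth $G$, let $|G|_r$ be the supremum of the sum of the absolute values of all its partial derivatives of order $r$. Direct differentiation shows that a smoothed maximum or minimum has $|\cdot|_1\le1$, $|\cdot|_2\le2\beta$ and $|\cdot|_3\le6\beta^2$. If its arguments satisfy $|\cdot|_r\le A_r$, the chain rule bounds the three quantities for the composition by

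$$
A_1,\qquad A_2+2\beta A_1^2,\qquad A_3+6\beta A_1A_2+6\beta^2A_1^3.
$$

Induction on the depth gives

$$
|F_\beta|_1\le\Lambda,\qquad |F_\beta|_2\le2D\beta\Lambda^2,\qquad |F_\beta|_3\le6D^2\beta^2\Lambda^3.
$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,7/12]$ and equals one on $[2/3,\infty)$. Put $G=\psi\circ F_\beta$. Then

$$
\mathbf 1\{F>3/4\}\le G\le\mathbf 1\{F>1/2\}.
$$

Since $K\lesssim\log(2L)$ and $\log N\lesssim L$,

$$
|G|_3\lesssim D^2\beta^2\Lambda^3\lesssim K^4L^{7/2}/u^3\lesssim L^4/u^3.
$$

Let $\xi_i'$ be independent centered Gaussian vectors with the covariances of the $\xi_i$, so that $\sum_i\xi_i'$ has the law of $Z$. Replace the $\xi_i$ by the $\xi_i'$ one at a time, expanding $G$ to second order. The first two moments match, so

$$
\Big|EG\Big(\sum_i\xi_i\Big)-EG(Z)\Big|\le\frac{|G|_3}{6}\sum_i\big(E\|\xi_i\|_\infty^3+E\|\xi_i'\|_\infty^3\big).
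$$

Finally,

$$
E\|\xi_i'\|_\infty^3\lesssim L^{3/2}\max_j(E\xi_{ij}^2)^{3/2}\le L^{3/2}E\|\xi_i\|_\infty^3.
$$

Combining the last four displays proves the lemma. ∎
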